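# The Price of Error-Driven Sharing in Online Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothed multi-task algorithm of Murugesan, Liu, Carbonell and Yang consults the other tasks only when its own task suffers a loss, and must discover which of them are related. Its regret bound, of order $B\sqrt T$ for comparators of norm $B$, does not improve with the number $K$ of other tasks. We determine how far any learner of this kind can improve it when all tasks are i.i.d. and linearly separable, and an unknown constant fraction of them are exact copies of the target task. For dimension and horizon at least $B^2$, the minimax hinge regret is

$$\min\Big\{B^2,\ B\sqrt{T/K}+\big(B^2T/\log 2K\big)^{1/3}+\big(B^2T\big)^{1/4}\Big\}$$

up to a factor $O(\log^3 2T)$. We also determine the minimax number of mistakes up to a constant factor. With sufficiently many tasks it is $\Theta(\min\{B^2,T^{1/3}\})$, whereas it is $O(1)$ if the copies are known or the other tasks are observed in every round. The lower bounds allow unlimited memory and computation. The matching algorithms are not efficient.

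## 1 Introduction

Many online classifiers act only when they err. For a single task in the mistake-bound model, this restriction costs nothing [2]. Murugesan et al. [1] carry it over to multiple tasks. In their algorithm OSMTL, a task that violates its margin borrows the current examples of the other tasks and revises its attention over them. In every other round those examples are ignored. They also mention an aggressive alternative, without comparing the two.

Their analysis shows that borrowing can be made harmless, but it shows no benefit. For instances of norm at most one and comparators of norm $B$, the best tuning of their Theorem 1 gives regret $B\sqrt T$, and this tuning switches sharing off. Could a better attention rule gain much more?

We study a setting that is favourable to sharing. Every task is i.i.d. and separable by a vector of norm at most $B$. A fixed fraction of the other tasks, say 99%, have exactly the target's distribution, but the learner is not told which. In spam filtering, this describes a user whose preferences are shared by almost everyone. Learning alone costs order $B^2$ once $T\ge B^2$, and one might expect this cost to become constant as the population grows.

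It does not. For $B^2\le T\le B^6$, every error-driven linear learner has worst-case regret of order at least $(B\sqrt T)^{1/2}$, however many tasks there are. We find the full dependence on $B$, $K$ and $T$, up to logarithms for regret and up to constants for mistakes. We also show that the obstruction for mistakes needs both features of OSMTL: error-driven access and unknown relationships.

### 1.1 Related Work

Cavallanti et al. [3] and Cesa-Bianchi et al. [4] prove gains from sharing through an interaction matrix, and Saha et al. [5] learn that matrix online. The guarantees in [3, 4] are summed over tasks, while ours, like that of [1], concern each task separately. Feedback that depends on the learner's own predictions appears in apple tasting [6], where there is a single task.

The closest lower bounds concern batch learning. Hanneke and Kpotufe [7] and Hanneke and Xu [8] show that adapting to unknown task relevance is costly under label noise. Our tasks are noiseless. Learning with adversarially corrupted sources is studied in [9, 10, 11, 12]. In particular, Konstantinov et al. [10] show that with $M$ examples per source, an error of order $1/M$ remains however many sources there are. Their adversary may edit the samples. In our model every unrelated task is itself i.i.d. and separable, so that construction is unavailable and the rates are different. We know of no earlier minimax analysis of error-driven sharing.

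Several tools are borrowed. Moment matching and Chebyshev approximation, with their characteristic logarithmic gain, are standard in estimating the unseen [13] and in learning populations of binomial parameters [14]. Here we need a version that hides all the labels of a high-dimensional classifier at once. Placing unknown labels on rare points is due to [15], and returning a short list when most data may be irrelevant follows [16].

## 2 Error-Driven Multi-Task Learning

### 2.1 Setup

We follow one task, the *target*, with index $0$. The other tasks $j\in[K]$ are its *peers*. In each of $T$ rounds, task $j$ receives an independent example $(x,y)\sim D_j$, where $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{\pm1\}$. The hinge loss is $\ell(w)=(1-y\langle w,x\rangle)_+$.

Let $B\ge1$ and $d\ge B^2$. A distribution is *$B$-separable* if some $w$ with $\|w\|\le B$ has zero loss almost surely. Fix $\beta\in(0,1)$. An instance $(D_0,\dots,D_K)$ is *admissible* if every $D_j$ is $B$-separable, each by its own vector, and at least $\beta K$ peers are *copies*, meaning $D_j=D_0$. We write $w^*$ for a separator of $D_0$. The learner knows $B,K,T,\beta$. **All constants, including those in $O,\Omega,\Theta$, depend only on $\beta$.**

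An *error-driven learner* proceeds as follows in round $t$.

1. It chooses a score function $f_t:\mathbb R^d\to\mathbb R$, possibly at random.
2. It observes the target's example $(x,y)$.
3. If $yf_t(x)<1$, the round is an *update*, and it observes the peers' examples of this round. Otherwise it receives nothing from the peers.

The learner is *linear* if $f_t=\langle w_t,\cdot\rangle$. Its regret is then its total hinge loss on the target, since $w^*$ has loss zero. If $f_t$ takes values in $\{-1,0,1\}$, the updates are exactly the mistakes, with $0$ counted as a mistake.

Each task's learner in Algorithm 2 of [1] is linear and error-driven, for every choice of parameters and attention rule. The same holds for the variant that updates only on misclassification.

### 2.2 Motivation

The following informal calculation explains the exponents. After $M$ updates, the learner holds $M$ examples from each peer. The probability of any outcome of such a sample is a polynomial of degree $M$ in that peer's distribution. With $K$ peers, only degrees up to about $\log K$ are useful. Polynomials of degree $L$ resolve distances of order $1/L^2$ near the end of an interval, and here the relevant interval has length about $L/M$. A few unrelated tasks should therefore be able to hide the labels of a region of probability

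$$\delta\approx\frac1{M\min\{M,\log K\}}.$$

This region causes about $\delta T$ mistakes. If it consists of about $\delta T$ points, each can cost hinge loss $B/\sqrt{\delta T}$, for a total of $B\sqrt{\delta T}$. Balancing these costs against $M$ gives the terms that arise from not knowing the copies.

### 2.3 Batch Formulation

We first construct the unrelated tasks. Let $\Omega=[k]\times\{\pm1\}$ and $\Delta=\{a\in\mathbb R_+^\Omega:\|a\|_1\le1\}$. For $\sigma\in\{\pm1\}^k$, let $u_\sigma\in\Delta$ be uniform on the pairs $(i,\sigma_i)$. A tuple $\tau$ of elements of $\Omega$ is *consistent* if no index $i$ occurs in it with both signs. Let $\Delta_\tau$ consist of the vectors in $\Delta$ supported on the entries of $\tau$.

**Lemma 1.** *Let $L\ge1$ be an integer, $0<\varepsilon\le1$ and $0<\theta\le\varepsilon/(16eL^2)$. For each $\sigma$ there is a law $\pi_\sigma$ of a pair $(\tau,a)$ with the following properties.*

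1. *With probability at least $1-\varepsilon$, $\tau$ is empty and $a=\theta u_\sigma$. Otherwise $\tau$ is a nonempty consistent tuple of length at most $L$, and $a\in\Delta_\tau$.*
2. *The law of $\tau$ does not depend on $\sigma$. Given a nonempty $\tau$, the law of $a$ depends only on those $\sigma_i$ whose index occurs in $\tau$.*
3. *For every polynomial $P$ of degree at most $L$, $\mathbb E P(a)$ does not depend on $\sigma$.*

For the upper bounds we keep the idea in [1] of judging a peer by its cross-task loss, but replace the exponential weight by a polynomial. Let $F$ be the Fejér polynomial of degree $L-1$, defined by

$$F(\sin^2\phi)=\Big(\frac{\sin L\phi}{L\sin\phi}\Big)^2.$$

For a truncation level $H\ge1$ and an integer $b\ge1$, put

$$r_j(w)=\mathbb E_{D_j}\min\{1,\ell(w)/H\},\qquad p_j(w)=F\big(1-(1-r_j(w))^b\big).$$

We choose a list of predictors that approximately maximizes the coverage

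$$Q(w_1,\dots,w_N)=1-\frac1K\sum_{j\in[K]}\prod_{i\in[N]}\big(1-p_j(w_i)\big).\tag{1}$$

Fix the constants $N=\lceil8/\beta\rceil$, $L_0=\lceil2\sqrt N\rceil$ and $\Gamma=2048N\cdot49^N/\beta^2$.

**Lemma 2.** *Let $W$ be a known closed convex subset of $\{\|w\|\le2B\}$ that contains $0$ and $2w^*$. Let $L\ge L_0$ be an integer with $\Gamma^L\le K$, and set*

$$n=\lfloor K/\Gamma^L\rfloor,\qquad M=NLb+\Big\lceil\frac{32B^2bL^2}{\beta nH}\Big\rceil,\qquad \eta=\frac{4N}{bL^2}.$$

*On any admissible instance, $M$ examples from each peer suffice to compute $w_1,\dots,w_N\in W$ such that $\min_i r_0(w_i)\le\eta$ with probability at least $\beta/5$.*

### 2.4 Online Formulation

The online procedure pays for a batch of peer examples and then tests the resulting list on the target. Its *cost* is either hinge loss or mistakes. For mistakes, playing $w$ means using the score $\operatorname{sign}\langle w,\cdot\rangle$, with $\operatorname{sign}0=0$.

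> **Algorithm 1** (parameters $W,H,L,b$ and a budget $X$). Repeat until the rounds run out:
>
> 1. Play $w=0$ for $M$ rounds, all of which are updates.
> 2. Apply Lemma 2 to the examples just collected.
> 3. Play $w_1,\dots,w_N$ in turn, each until its accumulated cost is at least $X$.

### 2.5 Regret and Mistake Bounds

**Theorem 3.** *Let $T\ge B^2$ and*

$$\Phi=\min\Big\{B^2,\ B\sqrt{T/K}+\big(B^2T/\log2K\big)^{1/3}+\big(B^2T\big)^{1/4}\Big\}.$$

*Every linear error-driven learner has expected regret $\Omega(\Phi)$ on some admissible instance. Some linear error-driven learner has expected regret $O(\Phi\log^32T)$ on all admissible instances.*

**Theorem 4.** *Let $T\ge1$, $\Lambda=\log(2+K/B^2)$ and*

$$\Psi=\min\Big\{T,\ B^2,\ B\sqrt{T/K}+\sqrt{T/\Lambda}+T^{1/3}\Big\}.$$

*Every error-driven learner makes $\Omega(\Psi)$ expected updates on some admissible instance. Some error-driven learner, whose scores are signs of linear functions, makes $O(\Psi)$ expected mistakes on all admissible instances.*

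For comparison, standard arguments give the following when either restriction is lifted.

**Proposition 5.** *On admissible instances:*

*(a) An error-driven learner that is told the copies can achieve expected regret, or expected mistakes, $O(1+B\sqrt{T/K})$.*

*(b) A learner that sees the peers' examples after every round can achieve $O(1+B^2/K)$ expected mistakes without being told the copies. It predicts by majority votes.*

The supplementary material contains all proofs. We note three consequences.

1. For $B^2\le T\le B^6$ and sufficiently many tasks, the bound $B\sqrt T$ of [1] improves in this setting to its square root, up to logarithms, and no further.
2. Once $T\ge\min\{B^6,B^4\log2K\}$, the minimax regret is $\Theta(B^2)$. Error-driven sharing then gains at most a constant factor over learning alone.
3. For $T\le B^4$ and $K\ge B^4$, the minimax number of mistakes is $\Theta(\sqrt{T/\log2K}+T^{1/3})$. Under either relaxation in Proposition 5 it is $O(1)$.

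## 3 Conclusion

For separable i.i.d. tasks with a constant fraction of copies, we determined the minimax cost of error-driven sharing, up to constants for mistakes and up to logarithms for hinge regret. The lower bounds apply to every attention rule, and the mistake bounds give a quantitative reason to consult the other tasks in every round. It remains open whether efficient learners attain these rates and whether the logarithmic gap in Theorem 3 can be closed.

# Supplementary Material

## Theoretical Proofs

We use two standard facts.

**Markov's polynomial inequality.** A real polynomial $P$ of degree at most $L$ satisfies $\max_{[0,1]}|P'|\le2L^2\max_{[0,1]}|P|$.

**The margin perceptron.** Let $W$ be as in Lemma 2. Start from $v=0$, and whenever $y\langle v,x\rangle<1$, replace $v$ by the projection of $v+yx$ onto $W$. On examples from $D_0$, each such step lowers $\|v-2w^*\|^2$ by at least $2(1+\ell(v))-1\ge2\ell(v)$. The total hinge loss, and hence the number of mistakes, is therefore at most $2B^2$. On $m$ i.i.d. examples, the predictor used at a uniformly random step has expected hinge risk at most $2B^2/m$.

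### Proof of Lemma 1

Fix a consistent tuple $\tau=(\tau_1,\dots,\tau_l)$ with $1\le l\le L$, and write $\partial_\tau=\partial_{\tau_1}\cdots\partial_{\tau_l}$. Let $P$ have degree at most $L$, with $|P|\le1$ on $\Delta_\tau$. For $v\in\Delta_\tau$, applying Markov's polynomial inequality $l$ times to $s\mapsto P(sv)$ gives $|\partial_v^lP(0)|\le(2L^2)^l$. By polarization,

$$l!\,\partial_\tau=\sum_{S\subseteq[l]}(-1)^{l-|S|}\Big(\sum_{i\in S}\partial_{\tau_i}\Big)^l.$$

Each inner sum equals $l\,\partial_v$ for some $v\in\Delta_\tau$. Hence

$$|\partial_\tau P(0)|\le\frac{2^l\,l^l\,(2L^2)^l}{l!}\le(4eL^2)^l.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu_\tau$ on $\Delta_\tau$, of total variation $\|\mu_\tau\|\le(4eL^2)^l$, such that $\int P\,d\mu_\tau=\partial_\tau P(0)$ for all $P$ of degree at most $L$. Taking $P=1$ shows that $\mu_\tau$ has total mass zero.

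Put $c_\tau=(\theta/k)^l/l!$. Write $\tau\prec\sigma$ if every entry of $\tau$ has the form $(i,\sigma_i)$. Taylor's formula reads

$$P(\theta u_\sigma)=P(0)+\sum_{\tau\prec\sigma}c_\tau\int P\,d\mu_\tau.\tag{2}$$

Give mass one to the pair $(\emptyset,\theta u_\sigma)$. For each consistent $\tau$ of length $1,\dots,L$, place on $\{\tau\}\times\Delta_\tau$ the nonnegative measure

$$c_\tau\big(|\mu_\tau|-\mathbf 1[\tau\prec\sigma]\,\mu_\tau\big).$$

Its mass is $c_\tau\|\mu_\tau\|$ for every $\sigma$. There are at most $(2k)^l$ tuples of length $l$, so these masses sum to at most $e^{8e\theta L^2}-1\le e^{\varepsilon/2}-1\le\varepsilon$.

Normalizing gives a law $\pi_\sigma$ with properties 1 and 2. By (2), the integral of $P$ before normalization is $P(0)+\sum_\tau c_\tau\int P\,d|\mu_\tau|$. Neither this quantity nor the normalizing constant depends on $\sigma$, which proves property 3. ∎

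### Proof of Lemma 2

*Candidates.* Let $m=M-NLb$, and choose a uniformly random set of $n$ peers. For each nonempty subset of it, run the margin perceptron on the first $m$ examples of its members and keep a random iterate. This gives at most $2^n$ candidates in $W$.

The fraction of copies among the chosen peers lies in $[0,1]$ and has mean at least $\beta$. It is therefore at least $\beta/2$ with probability at least $\beta/2$. Given this event, the candidate $v^*$ trained on exactly the chosen copies has expected hinge risk at most $4B^2/(\beta nm)$. So with probability at least $\beta/4$,

$$r_0(v^*)\le\frac{8B^2}{\beta nmH}\le\frac1{4bL^2}.\tag{3}$$

*The polynomial.* For $z\in[0,1]$ we have $0\le F(z)\le\min\{1,1/(L^2z)\}$ and $F(0)=1$. Markov's polynomial inequality gives $F(z)\ge1-2L^2z$. Since $1-(1-r)^b\le br$, inequality (3) implies $p_0(v^*)\ge1/2$.

In terms of the Chebyshev polynomials $\mathsf T_i$,

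$$F(z)=L^{-2}\sum_{|i|<L}(L-|i|)\,\mathsf T_{|i|}(1-2z).$$

By the three-term recurrence, the absolute values of the coefficients of $\mathsf T_i(1-2z)$ sum to at most $7^i$. The corresponding sum for $F$ is thus at most $7^{L-1}$.

*Estimation.* Condition on the candidates, and fix a list of $N$ of them, with repetitions allowed. Split the remaining examples of peer $j$ into $NL$ blocks of size $b$, assigning $L$ blocks to each position of the list. On a block assigned to $w_i$, the variable

$$1-\prod_{\text{examples in the block}}\big(1-\min\{1,\ell(w_i)/H\}\big)$$

lies in $[0,1]$ and has mean $1-(1-r_j(w_i))^b$. Replace each power $z^l$ in $F$ by the product of $l$ such variables from distinct blocks. This yields an unbiased estimate of $\prod_i(1-p_j(w_i))$ of absolute value at most $7^{NL}$.

The estimates are independent across peers. By Hoeffding's inequality, the resulting estimate of (1) errs by at least $\beta/16$ with probability at most

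$$2\exp\Big(-\frac{\beta^2K}{512\cdot49^{NL}}\Big)\le2e^{-4nN}.$$

There are at most $2^{nN}$ lists, so with probability at least $7/8$ all errors are below $\beta/16$. Output the list with the largest estimate. With overall probability at least $7\beta/32\ge\beta/5$, inequality (3) holds and no list has coverage exceeding that of the output by $\beta/8$ or more.

*Exchange.* On this event, suppose that $p_0(w_i)\le1/(2N)$ for every $i$. Deleting $w_i$ lowers the coverage by

$$\frac1K\sum_jp_j(w_i)\prod_{i'\ne i}\big(1-p_j(w_{i'})\big).$$

These amounts sum over $i$ to at most one, so one of them is at most $1/N\le\beta/8$. Inserting $v^*$ in that position raises the coverage by at least $\beta\cdot\frac12\cdot\frac12$, counting only the copies. The net gain is at least $\beta/8$, a contradiction.

Hence $p_0(w_i)>1/(2N)$ for some $i$. Then $z=1-(1-r_0(w_i))^b$ satisfies $z\le2N/L^2\le1/2$, and

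$$b\,r_0(w_i)\le-\ln(1-z)\le2z\le4N/L^2.\qquad∎$$

### A Common Step of the Lower Bounds

An *embedding* consists of a distribution $G$ and $2k$ distinct labelled examples $\omega_{i,s}$, for $(i,s)\in\Omega$, outside the support of $G$. We require that for each $\sigma$, one vector of norm at most $B$ has zero loss on $G$ and on all $\omega_{i,\sigma_i}$. For $a\in\Delta$, let $D[a]$ give mass $a_{i,s}$ to $\omega_{i,s}$ and distribute the remaining mass according to $G$.

A *guess* is a vector $g_t\in\mathbb R^k$ computed by the learner before round $t$. When the target is $D[\delta u_\sigma]$, let $Y_t$ be the fraction of indices $i$ with $\sigma_ig_{t,i}\le0$. Put $\lambda_k=\lceil\log_2(2+8K/k)\rceil$ and $c_0=(1-\beta)/8000$.

**Lemma 6.** *Fix an embedding, an integer $M\ge1$ and $\delta\in(0,1]$ such that*

$$\delta T\le\frac k8,\qquad \delta\le\max\Big\{\frac k{8KM},\ \frac{c_0}{M\min\{M,\lambda_k\}}\Big\}.\tag{4}$$

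*Suppose that an error-driven learner makes at most $M/16$ expected updates on every admissible instance whose target has the form $D[\delta u_\sigma]$. Then $\sum_t\mathbb EY_t\ge T/4$ on one of these instances.*

*Proof.* On a fixed instance, the peers' examples in round $t$ are independent of the past and of whether round $t$ is an update. We may therefore give each peer an i.i.d. tape whose next entry is revealed at each update.

Draw $\sigma$ uniformly. We construct random peers, a record $V$ containing the first $M$ entries of every tape, and a set $I=I(V)\subseteq[k]$ such that:

- the instance is admissible with probability at least $15/16$;
- the likelihood of $V$ depends on $\sigma$ only through $(\sigma_i)_{i\in I}$;
- $\mathbb E|I|\le k/8$.

If $\delta\le k/(8KM)$, make every peer a copy. Let $V$ consist of the first $M$ entries of the tapes, and let $I$ be the set of indices that appear in $V$. Then $\mathbb E|I|\le KM\delta$, and all three properties hold.

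Otherwise, set

$$L=\min\{M,\lambda_k\},\qquad U=\frac L{4eM},\qquad\theta=\frac\delta U,\qquad\varepsilon=\frac{1-\beta}{16}.$$

By (4), $\theta\le4ec_0/L^2\le\varepsilon/(16eL^2)$. Draw $(\tau_j,a_j)$ independently from the law $\pi_\sigma$ of Lemma 1, and let $D_j=D[Ua_j]$. Each $D_j$ is $B$-separable, and it is a copy when $\tau_j$ is empty. By Markov's inequality, more than $(1-\beta)K$ tuples are nonempty with probability at most $1/16$. This is the first property.

Generate each tape entry as follows. With probability $U$, *mark* it and draw it from $D[a_j]$. Otherwise draw it from $G$. Call a peer *heavy* if more than $L$ of its first $M$ entries are marked. Let $V$ contain the first $M$ entries and marks of all peers, together with the tuples of the heavy peers. Let $I$ consist of the indices occurring in the recorded entries or tuples of heavy peers.

The marks are independent of $\sigma$ and of the pairs $(\tau_j,a_j)$, so condition on them. For a peer that is not heavy, the probability of any event concerning its recorded entries is a polynomial of degree at most $L$ in $a_j$. By property 3 of Lemma 1, the law of these entries does not depend on $\sigma$. For a heavy peer with a nonempty tuple, property 2 shows that the likelihood involves only the signs indexed by that tuple. For a heavy peer with an empty tuple, it involves only the signs of the indices observed. The peers are independent given $\sigma$, so the second property follows.

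A heavy peer with $Z$ marks contributes at most $Z$ indices to $I$. If $L=M$, no peer is heavy. Otherwise $L=\lambda_k$, and

$$\mathbb E\big[Z\,\mathbf 1[Z>L]\big]=MU\Pr[\mathrm{Bin}(M-1,U)\ge L]\le MU\Big(\frac{eMU}L\Big)^L\le2^{-L}.$$

Thus $\mathbb E|I|\le K2^{-L}\le k/8$, which is the third property.

Now run the learner with all tape entries after the $M$th replaced by a fixed dummy example, and let $Y'_t$ be the resulting value of $Y_t$. In this run, the guess is a function of $V$, the earlier target examples and the learner's randomness. Given these data, each sign whose index is neither in $I$ nor in an earlier target example is uniform. The expected number of the remaining indices is at most $k/8+\delta T\le k/4$. Hence $\mathbb EY'_t\ge3/8$.

We have $Y_t=Y'_t$ unless the true run makes more than $M$ updates. The probability that this happens and the instance is admissible is at most $1/16$. Since $Y_t'\le1$,

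$$\mathbb E\big[Y_t\,\mathbf 1[\text{admissible}]\big]\ge\frac38-\frac1{16}-\frac1{16}=\frac14.$$

Summing over $t$ and averaging over instances finishes the proof. ∎

We also use a trivial bound. Let every task be the point mass at $(e_0,y)$, where $e_0$ is a unit vector and $y$ is one common random sign. The first round is then an update with probability at least $1/2$, and a linear learner has expected loss at least one in it. This proves both lower bounds whenever $\Phi$ or $\Psi$ is bounded by a constant. Below, $e_0,\dots,e_k$ are orthonormal.

### A Common Step of the Upper Bounds

Run Algorithm 1 for at most $T'$ rounds, with a cost of at most $C_{\max}$ per round. Suppose that every $w\in W$ with $r_0(w)\le\eta$ has expected cost at most $X/(2T')$ per round.

By Lemma 2, each cycle produces such a $w$ with conditional probability at least $\beta/5$. By Markov's inequality, this $w$ exhausts its budget within $T'$ rounds with probability at most $1/2$. So each cycle is the last with conditional probability at least $\beta/10$, and the expected total cost is at most

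$$\frac{10}\beta\big(M+N(X+C_{\max})\big).\tag{5}$$

Suppose that $K\ge\Gamma^{L_0}$. For a parameter $A\ge1$, we will take

$$L=\max\big\{L_0,\ \big\lfloor\min\{A,\log_{2\Gamma}(K/B^2)\}\big\rfloor\big\},\qquad\kappa=1+B^2/K.\tag{6}$$

Then $\Gamma^L\le K$ and $L=\Theta(\min\{A,\Lambda\})$, where $\Lambda=\log(2+K/B^2)$. Either $L=L_0$ or $(2\Gamma)^L\le K/B^2$, and in both cases $B^2L/n=O(\kappa)$. Consequently,

$$M=O\big(bL(1+\kappa/H)\big).\tag{7}$$

### Proof of Theorem 3

Since $T\ge B^2$, we have $B\le\Phi\le B^2$.

**Lower bound.** Regret is nondecreasing in the horizon, and $\Phi=B^2$ for $T\ge B^6$. We may therefore assume $T\le2B^6$. Let $c_1>0$ be a sufficiently small constant. By the trivial bound, we may assume that $B$ is large in terms of $c_1$. Set $M=\lfloor c_1\Phi\rfloor\ge1$.

*Parameters.* The largest of the three summands in the definition of $\Phi$ is at least $\Phi/3$. If it is $B\sqrt{T/K}$, take $k=\lfloor B^2/18\rfloor$. Otherwise take $k=\lceil M^2/B^2\rceil$. In both cases $M^2/B^2\le k\le B^2/18$. Put

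$$\delta=\frac{M\sqrt k}{16BT}.$$

Then $\delta T\le k/16$, $\delta T\le M/64$ and $\delta\le1/64$.

In the first case, $M\le3c_1B\sqrt{T/K}$ and $\sqrt k\ge B/6$, which give $\delta\le k/(8KM)$. In the second case, $\sqrt k\le2\Phi/B$, and either $\Phi^4\le81B^2T$ or $\Phi^3\le27B^2T/\log2K$. Since $\lambda_k=O(\log2K)$,

$$\delta M\min\{M,\lambda_k\}\le\frac{c_1^2\,\Phi^3\min\{\Phi,\lambda_k\}}{8B^2T}=O(c_1^2).$$

Thus (4) holds for small $c_1$.

*Embedding.* All labels are $+1$. Let $q=2^{-13}M/T$, and let $G$ be the law of $x=\zeta e_0$, where

$$\zeta=\frac3B\max\{1,(\xi/q)^{1/7}\},\qquad\xi\text{ uniform on }[0,1].$$

This spread of scales prevents the learner from triggering many updates at negligible loss. Since $q\ge2^{-14}B^{-6}$, we have $\zeta\le1$ for large $B$. For $z\ge3/B$,

$$\Pr[\zeta\le z]=\min\{1,q(Bz/3)^7\}.\tag{8}$$

The instance of $\omega_{i,s}$ is $(se_i-e_0/\sqrt k)/\sqrt2$, which has norm at most one. The vector

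$$\frac B3e_0+\Big(\frac B{3\sqrt k}+\sqrt2\Big)\sum_{i\in[k]}\sigma_ie_i$$

has zero loss on $G$ and on every $\omega_{i,\sigma_i}$. Its squared norm is at most $5B^2/9$. So this is an embedding.

*Loss and updates.* For a predictor $w$, write $w[i]=\langle w,e_i\rangle$. Let $h(w)$ be its expected loss under $G$, and let $\rho(w)$ be its probability of an update under $G$.

(i) If $w[0]\le B/6$, then $h(w)\ge q/2$ and $\rho(w)\le2^8h(w)$. This is clear when $w[0]\le0$. Otherwise put $z=1/(2w[0])\ge3/B$. The loss is at least $1/2$ when $\zeta\le z$, and an update requires $\zeta<2z$. Both claims follow from (8).

(ii) If $w[0]>B/6$, then $\rho(w)\le2^7q$ by (8). Moreover, whenever $\sigma_iw[i]\le0$, the loss on $\omega_{i,\sigma_i}$ is at least $w[0]/\sqrt{2k}\ge B/(9\sqrt k)$.

If the expected regret exceeds $2^{-13}M$ on some admissible instance, we are done. Otherwise, on every admissible instance with target $D[\delta u_\sigma]$, facts (i) and (ii) bound the expected number of updates by

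$$2^8\cdot2^{-13}M+2^7qT+\delta T\le M/16.$$

Apply Lemma 6 with $g_{t,i}=w_t[i]$. By (i) and (ii), the expected loss in round $t$, given $w_t$, is at least

$$\min\Big\{\frac q4,\ \frac{\delta B}{9\sqrt k}\Big\}\,Y_t=2^{-15}\,\frac MT\,Y_t.$$

On some admissible instance the expected regret is therefore at least $2^{-17}M=\Omega(\Phi)$.

**Upper bound.** The margin perceptron on the target's own examples has regret at most $2B^2$. This suffices if $\Phi=B^2$. It also suffices if $K<\Gamma^{L_0}$, because then $\Phi=\Omega(B^2)$. Assume from now on that $K\ge\Gamma^{L_0}$ and that $\Phi$ equals the sum of its three terms.

Play $0$ in round one. For $t=1,2,4,\dots$, run a fresh copy of Algorithm 1 on rounds $t+1,\dots,\min\{2t,T\}$, with

$$W=\{w:\ \|w\|\le2B,\ \ y\langle w,x\rangle\ge0\text{ on the first }t\text{ target examples}\}.$$

Take $L$ from (6) with $A=\Phi$, and let $b=\lceil\Phi/L\rceil$ and $H=\kappa$. By (7), $M=O(\Phi)$.

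We use Theorem 1 of [17]. Consider a nonnegative loss with $S$-Lipschitz derivative, bounded by $b_0$, and a class with worst-case Rademacher complexity $\mathcal R_t$. With probability at least $1-\gamma$ over $t$ i.i.d. examples, every predictor in the class with zero empirical loss has risk

$$O\big(S\,\mathcal R_t^2\log^32t+b_0\log(1/\gamma)/t\big).$$

Apply this to the loss $(-y\langle w,x\rangle)_+^2$ on the ball of radius $2B$. Here $S=2$, $b_0=4B^2$ and $\mathcal R_t\le2B/\sqrt t$. With probability at least $1-T^{-2}$,

$$\sup_{w\in W}\mathbb E_{D_0}(-y\langle w,x\rangle)_+^2=O\big(B^2\log^3(2T)/t\big).\tag{9}$$

The exceptional event contributes $O(1)$ to the expected regret of the epoch, so condition on (9). Since $H\ge1$,

$$\ell(w)\le\min\{\ell(w),H\}+(-y\langle w,x\rangle)_+\,\mathbf 1[\ell(w)>H].$$

Also $\Pr[\ell(w)>H]\le r_0(w)$. By Cauchy–Schwarz, every $w\in W$ with $r_0(w)\le\eta$ therefore satisfies

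$$t\,\mathbb E_{D_0}\ell(w)\le\kappa T\eta+CB\sqrt{T\eta}\,\log^{3/2}2T$$

for an absolute constant $C$. Let $X$ be twice the right-hand side. Then (5) applies with $T'=t$ and $C_{\max}=2B+1=O(\Phi)$.

It remains to bound $X$. We have $\eta=O(1/(\Phi\min\{\Phi,\Lambda\}))$ and $\log2K=O(\Lambda\log2T)$. The inequalities $B^2T\le\Phi^4$ and $B^2T\le\Phi^3\log2K$ then give

$$B^2T\eta=O(\Phi^2\log2T).$$

Since $\Phi\le B^2$, this implies $T\eta=O(\Phi\log2T)$. Since $B^2T/K\le\Phi^2$, we also have $(B^2/K)\,T\eta=O(\Phi)$. Hence $X=O(\Phi\log^22T)$. Summing (5) over the $O(\log2T)$ epochs completes the proof. ∎

### Proof of Theorem 4

**Lower bound.** Let $c_1>0$ be a sufficiently small constant. By the trivial bound, assume that $\Psi$, and hence $B$, is large in terms of $c_1$. Set

$$k=\lfloor B^2/2\rfloor,\qquad M=\lfloor c_1\Psi\rfloor,\qquad\delta=M/T.$$

Let $G$ be the point mass at $(e_0,+1)$, and let $\omega_{i,s}=(e_i,s)$. The separators $e_0+\sum_i\sigma_ie_i$ show that this is an embedding.

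We have $\delta\le1$ and $\delta T\le k/8$. Moreover, $M$ is at most $3c_1$ times one of $B\sqrt{T/K}$, $\sqrt{T/\Lambda}$ and $T^{1/3}$. In the first case $\delta\le k/(8KM)$. In the other two cases $M^2\min\{M,\lambda_k\}\le c_0T$, because $\lambda_k=O(\Lambda)$. So (4) holds.

Take $g_{t,i}=f_t(e_i)$. Round $t$ is an update with probability at least $\delta\,\mathbb EY_t$. If the expected number of updates were at most $M/16$ on every admissible instance, Lemma 6 would give an instance with at least $\delta T/4=M/4$ expected updates, a contradiction.

**Upper bound.** The sign of the margin perceptron, run on the target alone, makes at most $\min\{T,2B^2\}$ mistakes. This suffices if $\Psi=\min\{T,B^2\}$. It also suffices if $K<\Gamma^{L_0}$, because $\min\{T,B^2\}\le B\sqrt T$. So assume that $K\ge\Gamma^{L_0}$ and that $\Psi$ equals the sum of its three terms.

Run Algorithm 1 with $W=\{\|w\|\le2B\}$, $H=1$ and $X=2T\eta$. Take $L$ from (6) with $A=T^{1/3}$, and let $b=\lceil\sqrt{T/(\kappa L^3)}\rceil$. The mistake probability of $w$ is at most $r_0(w)$. By (5) and (7), the expected number of mistakes is

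$$O\Big(\kappa bL+\frac T{bL^2}\Big)=O\big(\kappa L+\sqrt{\kappa T/L}\big).$$

Since $L=\Theta(\min\{T^{1/3},\Lambda\})$,

$$\sqrt{\kappa T/L}\le\sqrt{T/L}+B\sqrt{T/K}=O(\Psi).$$

If $K\ge B^2$, then $\kappa L=O(T^{1/3})$. Otherwise $L=L_0$ and $\kappa L=O(B^2/K)$. In that case $B\sqrt{T/K}\le\Psi\le T$ gives $B^2/K\le T$, and so $B^2/K\le B\sqrt{T/K}\le\Psi$. ∎

### Proof of Proposition 5

(a) Play $0$ for $M=\lceil B\sqrt{T/K}\rceil$ rounds. Then play a random iterate of the margin perceptron trained on the copies' examples. The expected cost is at most $M+2B^2T/(\beta KM)$.

(b) We use the specialist weighting of [18]. For every $S\subseteq[K]$, keep an ordinary perceptron and a weight, initially one. After round $t$, process the peers' examples in order. Just before processing peer $j$, let $h_j^t$ be the weighted majority vote of the perceptrons with $j\in S$. If $h_j^t$ is correct on that peer's example, change nothing. Otherwise, among the sets containing $j$, update each erring perceptron and halve its weight, and multiply the weights of the others by $3/2$.

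The total weight never exceeds $2^K$. The perceptron of the set of all copies is updated at most $B^2$ times, by the classical perceptron bound. If the votes make $E$ errors on the copies' examples, then $(3/2)^{E-B^2}2^{-B^2}\le2^K$. Hence $E=O(K+B^2)$.

In round $t+1$, the target runs Weighted Majority over $K$ experts, of which the $j$th predicts with $h_j^t$. The function $h_j^t$ is independent of peer $j$'s example in round $t$ and of the target's example in round $t+1$. For a copy, it therefore errs on the two with equal probability. Thus the copies' experts make $O(K+B^2)$ expected mistakes on the target in total.

At least $\beta K/2$ of these experts make at most twice their average number of mistakes. Weighted Majority makes $O(m+\log(K/s))$ mistakes whenever $s$ experts each make at most $m$ [19]. Taking expectations gives $O(1+B^2/K)$. ∎
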